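# THE FARKAS LEMMA FOR VECTOR-LATTICE-VALUED OBJECTIVES UNDER SCALAR CLOSEDNESS CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dinh, Goberna, López, and Mo characterized the ordinary and the stable Farkas lemma for a constraint $(S\circ g)(x)\le\alpha$, with $S$ extended sublinear, by weak\* closedness conditions. We show that these scalar conditions already yield operator multipliers when the objective and its perturbations take values in a universally complete vector lattice $Z=C_\infty(Q)$. The objective is assumed to have lower semicontinuous convex fibres outside a meager subset of $Q$. The constraint space is assumed to be metrizable or, more generally, to satisfy a cardinal condition which is void for $Z=\mathbb R$. The ordinary operator Farkas lemma is then equivalent to the corresponding closedness condition on a comeager set of fibres. The stable one follows from its closedness condition, and is equivalent to it if the unperturbed objective is real-valued or the spaces are separable and metrizable. Universal completeness and the cardinal condition are both optimal. For real-valued data on normed spaces, we give the exact replacement for closedness in every other Dedekind complete vector lattice with a weak unit. Martin's axiom turns out to be equivalent to an operator Farkas lemma.

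**Key words.** Farkas lemma, closedness condition, vector lattice, Hahn–Banach–Kantorovich theorem, Martin's axiom

**AMS subject classifications.** 46A22, 46A40, 90C46, 54C65, 03E50

## 1. Introduction

In 1935 Kantorovich extended the Hahn–Banach theorem to everywhere defined sublinear operators with values in a Dedekind complete vector lattice. Once constraints or the value $+\infty$ are admitted, a qualification is needed. The customary ones in the lattice-valued theory are of interior type: core conditions [17, 19] and general position [15]; see also [18]. Kutateladze [16] studied Farkas lemmas for finitely many operator inequalities by Boolean-valued methods. We borrow from him the localization to bands and the idea of seeking multipliers in the universal completion.

In the scalar theory, interiority has been replaced by closedness conditions which are necessary and sufficient. Our starting point is the theorem of Dinh, Goberna, López, and Mo [5, Theorem 3.4], recalled as Theorem 2.1 below. Later scalar work includes approximate versions [4], further Hahn–Banach theorems [9], and new closedness criteria [7, 13]. The vector Farkas lemmas of [6, 8] concern weak inequalities of the type $F(x)\notin-\operatorname{int}K$ rather than order inequalities. Boolean-valued transfer [2] produces module versions of scalar theorems, but their hypotheses must then be verified in the module. We know of no earlier answer to the following question: does the scalar closedness condition, with no interior point, suffice for a lattice-valued Farkas lemma?

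The answer depends on the lattice and on the space $Y$ in which the constraint map takes values. Let $Z=C_\infty(Q)$ be universally complete, and let $k(Y)$ be the least infinite number of weak\* $K$-analytic sets that cover $Y^*$. Suppose that no nonempty open subset of $Q$ is covered by $k(Y)$ nowhere dense sets. This is automatic if $Y$ is metrizable or $Z=\mathbb R$. For objectives with lower semicontinuous (lsc) convex fibres outside a meager set, Theorem 3.1 gives
$$(b_2)\iff(a_2)\Longleftarrow(a_1)\Longrightarrow(b_1).$$
Here $(a_1)$ and $(a_2)$ are the conditions of [5] on a comeager set of fibres, while $(b_1)$ and $(b_2)$ are the stable and the ordinary operator Farkas lemma. The last arrow is reversible if the unperturbed objective is real-valued, or if both spaces are metrizable and the decision space is separable. The case $Z=\mathbb R$ is the whole of [5, Theorem 3.4], which is used in our proof.

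Multipliers for different fibres must be assembled into one operator, although they need not be bounded. We determine exactly which lattices and cardinals allow this for all data. For real-valued data on normed spaces, Theorem 4.1 also gives an exact criterion for each Dedekind complete vector lattice with a weak unit. It separates $L^0$, $L^\infty$, and $L^p$.

Section 2 fixes notation, and section 3 proves the operator Farkas lemma. Section 4 treats lattices that are not universally complete. Section 5 gives Hahn–Banach and Hahn–Banach–Lagrange theorems for extended sublinear operators. Section 6 proves the optimality of the cardinal condition and the equivalence with Martin's axiom.

## 2. Preliminaries

Locally convex spaces are real and Hausdorff, and their duals carry the weak\* topology. We write $\Gamma(X)$ for the proper lsc convex functions on $X$, and $i_C$ for the indicator function of $C$.

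**The scalar theorem.** Let $X,Y$ be locally convex spaces. The constraint data satisfy the hypothesis of [5]:

**(H)** $C\subset X$ is closed and convex, and $S\in\Gamma(Y)$ is sublinear. The map $g$ is defined on a convex set $\operatorname{dom}g\subset X$, takes values in $Y$, and is $S$-convex:
$$S\big(g((1-t)x_1+tx_2)-(1-t)g(x_1)-tg(x_2)\big)\le0\qquad(x_1,x_2\in\operatorname{dom}g,\ 0\le t\le1).$$
The set $\{(x,y,\lambda):x\in\operatorname{dom}g,\ S(g(x)-y)\le\lambda\}$ is closed in $X\times Y\times\mathbb R$.

Given $f\in\Gamma(X)$ and $\psi\in\Gamma(\mathbb R)$, put
$$\Delta=(C\cap\operatorname{dom}f\cap\operatorname{dom}g)\times\operatorname{dom}\psi,\qquad \Delta_0=\{(x,\alpha)\in\Delta:S(g(x))\le\alpha\}.$$
We call $u=(x^*,\gamma,\beta)\in X^*\times\mathbb R^2$ a *consequence* if
$$f(x)+\psi(\alpha)-\langle x^*,x\rangle-\alpha\gamma\ge\beta\qquad((x,\alpha)\in\Delta_0).$$
A *multiplier* for $u$ is a pair $(y^*,\mu)\in Y^*\times\mathbb R_+$ such that $y^*\le\mu S$ on $\operatorname{dom}S$ and
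$$f(x)+\psi(\alpha)-\langle x^*,x\rangle+\langle y^*,g(x)\rangle-\alpha(\gamma+\mu)\ge\beta\qquad((x,\alpha)\in\Delta).$$
Eliminating $\alpha$ gives the form used in [5], namely $f-x^*+y^*\circ g\ge\psi^*(\gamma+\mu)+\beta$ on $C$, where $y^*\circ g=+\infty$ off $\operatorname{dom}g$. Let
$$D=\{0\}\times\operatorname{epi}\psi^*,\qquad E=\bigcup_{\mu\ge0,\ y^*\le\mu S}\{(u^*,-\mu,r):(u^*,r)\in\operatorname{epi}(f+y^*\circ g+i_C)^*\}.$$
A set is *closed regarding* a set $H$ if it has the same intersection with $H$ as its closure does.

**Theorem 2.1** ([5, Theorem 3.4]). *Assume (H). Let $f\in\Gamma(X)$, let $\psi\in\Gamma(\mathbb R)$ be nonconstant, and let $\Delta_0\neq\emptyset$. Every consequence has a multiplier if and only if $D+E$ is closed. Every consequence of the form $(0,0,\beta)$ has a multiplier if and only if $D+E$ is closed regarding $\{0\}\times\{0\}\times\mathbb R$.*

**Vector lattices.** Throughout, $Q$ is a nonempty extremally disconnected compact Hausdorff space. The space $Z=C_\infty(Q)$ consists of the continuous functions $Q\to[-\infty,+\infty]$ that are finite on a dense set. Linear operations in $Z$ are pointwise wherever the terms are finite. Every nonzero Dedekind complete vector lattice with a weak unit is an order ideal of some $C_\infty(Q)$, with the unit represented by $1$. It is universally complete exactly when it is all of $C_\infty(Q)$ [1, Chapter 7]. Examples of universally complete lattices are $\mathbb R^I$ and $L^0[0,1]$.

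"Quasi-all" means all outside a meager set. An inequality between elements of $Z$ holds on a clopen set $U$ as soon as it holds on a dense subset of $U$. We use three standard facts.

* **(P1)** A dense subset of a clopen set $U\subset Q$ is extremally disconnected. Each continuous real function on it extends uniquely to an element of $Z$ vanishing off $U$ [10, 1H and 6M].
* **(P2)** A semicontinuous extended-real function on a comeager subset of $Q$ is continuous on a smaller comeager set.
* **(P3)** An upper semicontinuous (usc) multifunction with nonempty compact values, from an extremally disconnected space to a regular Hausdorff space, has a continuous selection (Hasumi [12], extending Gleason [11]).

Let $W$ be locally convex and $h:W\to Z\cup\{\infty\}$, with $\operatorname{dom}h=h^{-1}(Z)$. The *fibre* of $h$ at $q\in Q$ is given by $h_q(w)=h(w)(q)$ on $\operatorname{dom}h$, and $h_q=+\infty$ elsewhere.

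**Definition 2.2.** We write $h\in\Gamma(W,Z)$ if, for quasi-all $q$, we have $h_q\in\Gamma(W)$ and $\operatorname{dom}h_q=\operatorname{dom}h$. A linear map $T:W\to Z$ belongs to $L(W,Z)$ if $T_q\in W^*$ for quasi-all $q$.

Identifying reals with constant functions gives $\Gamma(W)\subset\Gamma(W,Z)$; we call these maps *scalar*. If $T\in L(W,Z)$, then $q\mapsto T_q$ is continuous on a comeager set. Conversely, (P1) applied to each function $q\mapsto\langle s(q),w\rangle$ gives:

* **(P4)** Every continuous map $s$ from a comeager subset of a clopen set $U$ into $W^*$ has the form $s(q)=T_q$ for some $T\in L(W,Z)$.

For normed $W$, the members of $L(W,Z)$ are exactly the *dominated* operators, those for which $|Tw|\le\|w\|z$ with some $z\in Z_+$. Indeed, domination gives $T_q\in W^*$ wherever $z(q)<\infty$. For the converse, apply (P2) and (P1) to the lsc function $q\mapsto\|T_q\|$.

A Tychonoff space is *$K$-analytic* if it is the union of the values of a usc compact-valued multifunction on $\mathbb N^{\mathbb N}$. This class contains the Polish and the $\sigma$-compact spaces, and it is stable under countable products and closed subspaces.

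**Definition 2.3.** We denote by $k(Y)$ the least infinite cardinal $\kappa$ such that $Y^*$ is a union of $\kappa$ $K$-analytic sets. The space $Q$ is *$\kappa$-Baire* if no nonempty open subset of $Q$ is covered by $\kappa$ nowhere dense sets.

Every $Q$ is $\aleph_0$-Baire. If $Y$ is metrizable, then $Y^*$ is $\sigma$-compact, so $k(Y)=\aleph_0$. By the stability properties above, $k(Y)=\aleph_0$ also holds for countable inductive limits of metrizable spaces.

## 3. Operator versions of the Farkas lemma

For $f\in\Gamma(X,Z)$ and $\psi\in\Gamma(\mathbb R,Z)$, the sets $\Delta$ and $\Delta_0$ are defined as before. We write $D_q,E_q$ for the sets $D,E$ built from $f_q,\psi_q$. Given a clopen set $U$, an operator $A\in L(X,Z)$, and $\gamma,\beta\in Z$, we compare the inequality
$$f(x)+\psi(\alpha)-Ax-\alpha\gamma\ge\beta\quad\text{on }U\qquad((x,\alpha)\in\Delta_0)\tag{3.1}$$
with the existence of $T\in L(Y,Z)$ and $\mu\in Z$ such that, on $U$,
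$$\begin{gathered}\mu\ge0,\qquad Ty\le S(y)\mu\quad(y\in\operatorname{dom}S),\\ f(x)+\psi(\alpha)-Ax+Tg(x)-\alpha(\gamma+\mu)\ge\beta\quad((x,\alpha)\in\Delta).\end{gathered}\tag{3.2}$$
Clearly (3.2) implies (3.1).

**Theorem 3.1** (operator Farkas lemma). *Assume (H). Let $f\in\Gamma(X,Z)$ and $\psi\in\Gamma(\mathbb R,Z)$, with $\psi_q$ nonconstant for quasi-all $q$ and $\Delta_0\ne\emptyset$. Suppose that $Q$ is $k(Y)$-Baire, as is the case when $Y$ is metrizable. Introduce the conditions:*

* $(a_1)$ *$D_q+E_q$ is closed for quasi-all $q$.*
* $(a_2)$ *$D_q+E_q$ is closed regarding $\{0\}\times\{0\}\times\mathbb R$ for quasi-all $q$.*
* $(b_1)$ *For every clopen $U$, every $A\in L(X,Z)$, and all $\gamma,\beta\in Z$, inequality (3.1) holds if and only if some $T\in L(Y,Z)$ and $\mu\in Z$ satisfy (3.2).*
* $(b_2)$ *The same holds with $A=0$ and $\gamma=0$.*

*Then*
$$(b_2)\iff(a_2)\Longleftarrow(a_1)\Longrightarrow(b_1).$$
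*Moreover, $(b_1)\Rightarrow(a_1)$ if $f$ and $\psi$ are scalar, or if $X$ and $Y$ are metrizable and $X$ is separable.*

The proof rests on two lemmas. The first combines (P3) with the Suslin scheme argument familiar from the Jankov–von Neumann theorem. A *selection of $R\subset Q\times P$ over* a clopen set $U$ is a continuous map from a comeager subset of $U$ into $P$ whose graph lies in $R$. We write $R(q)$ for the section of $R$ at $q$.

**Lemma 3.2.** *Let $G\subset Q$ be comeager, $P$ a Tychonoff space, $R$ a closed subset of $G\times P$, and $N=\{q:R(q)\neq\emptyset\}$.*

(i) *If $P$ is $K$-analytic and $N$ is nonmeager, then $R$ has a selection over some nonempty clopen set.*

(ii) *Let $\kappa$ be infinite, $P$ a union of $\kappa$ $K$-analytic subspaces, and $Q$ $\kappa$-Baire. If $N$ contains quasi-all points of a clopen set $U$, then $R$ has a selection over $U$.*

*Proof.* (i) Call $H\subset Q$ *large in* a clopen set $U$ if it is nonmeager in every nonempty open subset of $U$. If $H\cap U$ is nonmeager, then $H$ is large in some nonempty clopen subset of $U$. Otherwise, a maximal disjoint family of open subsets of $U$ in which $H$ is meager would have dense union in $U$, and $H\cap U$ would be meager.

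Write $P=\bigcup_\sigma\Phi(\sigma)$ with $\Phi$ usc and compact-valued on $\mathbb N^{\mathbb N}$. For a finite sequence $s$ of integers, let
$$N_s=\{q\in G:R(q)\cap\Phi(\sigma)\ne\emptyset\text{ for some }\sigma\text{ extending }s\}.$$
Then $N_\emptyset=N$ and $N_s=\bigcup_nN_{s^\frown n}$. Choose a nonempty clopen set $U$ in which $N$ is large. Label it by the empty sequence, and put $\mathcal U_0=\{U\}$.

Suppose that $U'\in\mathcal U_k$ has label $s$ and that $N_s$ is large in $U'$. Take a maximal disjoint family of nonempty clopen sets $U''\subset U'$ in each of which some $N_{s^\frown n}$ is large. Label each $U''$ by such an $s^\frown n$. By the first paragraph, this family has dense union in $U'$. Let $\mathcal U_{k+1}$ be the union of these families.

The set $G'=G\cap\bigcap_k\bigcup\mathcal U_k$ is comeager in $U$, and the labels define a continuous map $\sigma:G'\to\mathbb N^{\mathbb N}$. Put
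$$\Theta(q)=R(q)\cap\Phi(\sigma(q))\qquad(q\in G').$$
Since $R$ is closed, $\Theta$ is usc and compact-valued.

Suppose that $\Theta(q)=\emptyset$. By compactness there are open sets $O\ni q$ and $O'\supset\Phi(\sigma(q))$ with $(O\times O')\cap R=\emptyset$. For some $k$, every $\tau$ extending $\sigma(q)|k$ satisfies $\Phi(\tau)\subset O'$. Hence $O$ misses $N_{\sigma(q)|k}$. But this set is large in the member of $\mathcal U_k$ containing $q$, a contradiction. Thus $\Theta$ has nonempty values, and (P1) and (P3) give the selection.

(ii) Write $P=\bigcup_{i<\kappa}P_i$ with each $P_i$ $K$-analytic, and let $U'\subset U$ be nonempty and clopen. Up to a meager set, $U'$ is covered by the projections of the sets $R\cap(U'\times P_i)$. Since $Q$ is $\kappa$-Baire, one of these projections is nonmeager. By (i), $R$ has a selection over a nonempty clopen subset of $U'$.

Consequently, a maximal disjoint family of nonempty clopen subsets of $U$ carrying selections has dense union in $U$. The union of these selections is a selection over $U$. ∎

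**Lemma 3.3.** *Let $V,W$ be locally convex spaces and $G\subset Q$ comeager. Let $\mathcal V\subset G\times V^*$ and $\mathcal M\subset G\times V^*\times W^*$ be relatively closed. Call $q\in G$ good if for each $u\in\mathcal V(q)$ there is $w$ with $(q,u,w)\in\mathcal M$. Introduce the conditions:*

(i) *Quasi-all $q$ are good.*

(ii) *Whenever $U$ is clopen, $B\in L(V,Z)$, and $(q,B_q)\in\mathcal V$ for quasi-all $q\in U$, there is $T\in L(W,Z)$ with $(q,B_q,T_q)\in\mathcal M$ for quasi-all $q\in U$.*

*If $Q$ is $k(W)$-Baire, then* (i) *implies* (ii). *Conversely,* (ii) *implies* (i) *in each of these cases:*

1. *The sections $\mathcal V(q)$ and $\mathcal M(q)$ do not depend on $q$.*
2. *$V=\mathbb R$, each $\mathcal V(q)$ is bounded above, and membership in $\mathcal V$ and in $\mathcal M$ is preserved when $u$ decreases.*
3. *$V$ and $W$ are metrizable and $V$ is separable.*

*Proof.* [(i)⇒(ii)] Shrink $G$ so that $B_q\in V^*$ for all $q\in G$. The set $\{(q,w):(q,B_q,w)\in\mathcal M\}$ is closed in $G\times W^*$, and its projection contains quasi-all points of $U$. Apply Lemma 3.2(ii) and (P4).

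[(ii)⇒(i), case 1] Apply (ii) to a constant $B$, and evaluate at one point.

[Case 2] The set $\mathcal V$ is the hypograph of $v(q)=\sup\mathcal V(q)\in[-\infty,\infty)$, so $v$ is usc. By (P2), it is continuous on a comeager set $G'\subset G$. Points with $v(q)=-\infty$ are good.

For each $n$, write $\{q\in G':|v(q)|<n\}=G'\cap O_n$ with $O_n$ open in $Q$. By (P4), $v|_{G'\cap O_n}$ defines an element of $L(\mathbb R,Z)$. Apply (ii) on the clopen set $\operatorname{cl}O_n$. For quasi-all $q\in O_n$ we obtain $w$ with $(q,v(q),w)\in\mathcal M$, and every such $q$ is good. Taking the union over $n$ proves (i).

[Case 3] Here $V^*$ is a countable union of compact metrizable sets, and $W^*=\bigcup_nL_n$ with each $L_n$ compact. For a compact metrizable $K\subset V^*$, the sets
$$H_n=\{(q,u)\in G\times K:(q,u,w)\notin\mathcal M\text{ for all }w\in L_n\}$$
are open in $G\times K$. If (i) fails, we can choose $K$ so that $\mathcal V\cap\bigcap_nH_n$ has nonmeager projection on $Q$.

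Let $(K_j)$ be the closures of the members of a countable base of $K$. Then $H_n=\bigcup_j(O_{nj}\cap G)\times K_j$ for suitable open sets $O_{nj}\subset Q$. Remove all their boundaries from $G$, obtaining a comeager set $G'$. Each $O_{nj}\cap G'$ is closed in $G'$. Hence
$$R=\{(q,u,\tau):(q,u)\in\mathcal V,\ q\in O_{n\tau(n)}\cap G',\ u\in K_{\tau(n)}\text{ for all }n\}$$
is closed in $G'\times K\times\mathbb N^{\mathbb N}$, and it has nonmeager projection on $Q$.

Lemma 3.2(i) and (P4) give a nonempty clopen $U$ and $B\in L(V,Z)$ such that $(q,B_q)\in\mathcal V\cap\bigcap_nH_n$ for quasi-all $q\in U$. This contradicts (ii). ∎

*Proof of Theorem 3.1.* Choose a comeager set $G$ on which $f_q$ and $\psi_q$ have the assumed properties. Put $V=X\times\mathbb R^2$ and $W=Y\times\mathbb R$, so that $k(W)\le k(Y)$. Define
$$\begin{aligned}\mathcal V&=\{(q,u)\in G\times V^*:u\text{ is a consequence for }f_q,\psi_q\},\\ \mathcal M&=\{(q,u,w)\in G\times V^*\times W^*:w\text{ is a multiplier for }u\text{ relative to }f_q,\psi_q\}.\end{aligned}$$
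For each $(x,\alpha)\in\Delta$, the function $q\mapsto f_q(x)+\psi_q(\alpha)$ is finite and continuous on $G$. Thus both sets are defined by nonstrict inequalities between continuous functions, and they are closed. By Theorem 2.1, $q$ is good exactly when $D_q+E_q$ is closed.

Regard $(A,\gamma,\beta)$ as an element $B$ of $L(V,Z)$, and $(T,\mu)$ as an element $\widetilde T$ of $L(W,Z)$. All terms of (3.1) and (3.2) are finite on one comeager set, independent of $x,y,\alpha$. By evaluation and density, (3.1) is equivalent to $(q,B_q)\in\mathcal V$ for quasi-all $q\in U$. Likewise, (3.2) is equivalent to $(q,B_q,\widetilde T_q)\in\mathcal M$ for quasi-all $q\in U$.

So $(a_1)$ and $(b_1)$ are conditions (i) and (ii) of Lemma 3.3. This proves $(a_1)\Rightarrow(b_1)$, and cases 1 and 3 give the stated converses.

Now restrict $u$ to the triples $(0,0,\beta)$, so that $V=\mathbb R$. Since $\Delta_0\ne\emptyset$, case 2 applies, and the second assertion of Theorem 2.1 gives $(a_2)\Leftrightarrow(b_2)$. The implication $(a_1)\Rightarrow(a_2)$ is trivial. ∎

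A single scalar condition therefore serves a whole class of vector objectives.

**Corollary 3.4.** *Let the data be as in Theorem 2.1, with $D+E$ closed, and let $Q$ be $k(Y)$-Baire. Suppose that $h:X\to Z$ has finite continuous convex fibres for quasi-all $q$. Then $(b_1)$ holds with $f+h$ in place of $f$.*

*Proof.* Fix such a $q$, and let $u$ be a consequence for $f+h_q,\psi$. Since $h_q$ is continuous, the scalar sandwich theorem gives a continuous affine function $a\le h_q$ such that $u$ is a consequence for $f+a,\psi$. Absorb $a$ into $u$ and apply Theorem 2.1. The multiplier obtained also works for $f+h_q$, because $a\le h_q$. By Theorem 2.1 again, $(a_1)$ holds for $f+h$. ∎

*Remarks.*

(1) If $X$ is normed, Corollary 3.4 covers every convex operator $h$ that is order bounded on balls. For $Z=L^0[0,1]$ and normed $X,Y$, it yields dominated multipliers for such random objectives with no separability assumption.

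(2) If $\beta=\inf_{\Delta_0}(f+\psi)$ exists in $Z$, then $(b_2)$ gives strong Lagrange duality, with the dual value attained by an operator.

(3) We have not decided whether $(b_1)\Rightarrow(a_1)$ holds for nonscalar objectives outside the case stated in Theorem 3.1.

## 4. From closedness to growth conditions

In this section $X$ and $Y$ are normed, the data are scalar and as in Theorem 2.1, and $Z_0$ is an order ideal of $Z$ containing $1$. An operator is *$Z_0$-dominated* if it is dominated by an element of $Z_0$.

For a consequence $u=(x^*,\gamma,\beta)$, put $|u|=\|x^*\|+|\gamma|+|\beta|$ and
$$\nu(u)=\inf\{\|y^*\|+\mu:(y^*,\mu)\text{ is a multiplier for }u\}.$$
By weak\* compactness, this infimum is attained when it is finite. Define the nondecreasing function
$$m(t)=\sup\{\nu(u):u\text{ is a consequence},\ |u|\le t\}\in[0,+\infty],$$
with $\sup\emptyset=0$.

A *partition* is a sequence $(U_n)_{n\ge1}$ of disjoint clopen sets with dense union. We write $\sum c_n1_{U_n}$ for the element of $Z$ that equals $c_n$ on $U_n$. Each $z\in Z_+$ has an associated partition $U_n=\operatorname{cl}\{z<n\}\setminus\operatorname{cl}\{z<n-1\}$, and $n-1\le z\le n$ on $U_n$.

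**Theorem 4.1.** *In the setting of this section, introduce the conditions:*

* $(a_3)$ *$m$ is finite and, for every partition, $\sum n1_{U_n}\in Z_0$ implies $\sum m(n)1_{U_n}\in Z_0$.*
* $(b_3)$ *Whenever a $Z_0$-dominated $A$ and $\gamma,\beta\in Z_0$ satisfy (3.1) with $U=Q$, some $Z_0$-dominated $T$ and $\mu\in Z_0$ satisfy (3.2).*

*If $Z_0=Z$, then $(b_3)$ holds if and only if $D+E$ is closed. If $Z_0\neq Z$, then $(b_3)\Leftrightarrow(a_3)$.*

*Proof.* For $Z_0=Z$, sufficiency follows from Theorem 3.1. Necessity follows by taking constant perturbations and evaluating at one point. Assume now that $Z_0\ne Z$.

[$(a_3)\Rightarrow(b_3)$] Let $z_0\in Z_0$ dominate $A$, and let $(U_n)$ be the partition associated with $z=z_0+|\gamma|+|\beta|$. Since $\sum n1_{U_n}\le z+1$, the element $z'=\sum m(n)1_{U_n}$ lies in $Z_0$.

For $q\in U_n$, the triple $u(q)=(A_q,\gamma(q),\beta(q))$ is a consequence with $|u(q)|\le n$. Hence, over $G=\bigcup U_n$, the closed set
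$$\{(q,y^*,\mu):(y^*,\mu)\text{ is a multiplier for }u(q),\ \|y^*\|+\mu\le z'(q)\}$$
has nonempty sections. Lemma 3.2(ii) and (P4) give $T$ and $\mu$ satisfying (3.2), with $|Ty|\le\|y\|z'$ and $0\le\mu\le z'$.

[$(b_3)\Rightarrow(a_3)$] Let $(U_n)$ be a partition, and let $u_n$ be consequences with $\sum|u_n|1_{U_n}\in Z_0$. Apply $(b_3)$ to the perturbation that equals $u_n$ on $U_n$. If $z_1\in Z_0$ dominates the resulting $T$, evaluation at quasi-all points shows that $z'=z_1+\mu\in Z_0$ satisfies
$$\nu(u_n)\le z'\quad\text{on }U_n\qquad(n\ge1).\tag{4.1}$$

Suppose that $m(t)=\infty$. Choose $z\in Z_+\setminus Z_0$ with its associated partition, and consequences $u_n$ with $|u_n|\le t$ and $\nu(u_n)\ge n$. Then (4.1) gives $z\le z'\in Z_0$, a contradiction. So $m$ is finite.

Next let $\sum n1_{U_n}\in Z_0$. The function $f+\psi+i_{\Delta_0}$ belongs to $\Gamma(X\times\mathbb R)$, so it has a continuous affine minorant. Thus some consequence $u_0$ exists. Choose consequences $u_n$ with $|u_n|\le n+|u_0|$ and $\nu(u_n)\ge m(n)-1$. By (4.1), $\sum m(n)1_{U_n}\le z'+1\in Z_0$. ∎

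**Corollary 4.2.** *In the setting of this section, $(b_3)$ holds*

* *for $Z_0=L^0[0,1]$ if and only if $D+E$ is closed;*
* *for $Z_0=L^\infty[0,1]$ if and only if $m$ is finite;*
* *for $Z_0=L^p[0,1]$, $0<p<\infty$, if and only if $\sup_{t\ge0}m(t)/(1+t)<\infty$.*

*Proof.* Partitions correspond to measurable partitions of $[0,1]$ modulo null sets. Only the necessity of linear growth needs an argument. If $m(n_k)\ge2^kn_k$ for an increasing sequence $(n_k)$, take a partition in which $U_{n_k}$ has measure proportional to $(2^kn_k)^{-p}$. This partition violates $(a_3)$. ∎

The three conditions are distinct, as the next example shows. A gap of this kind between closedness and uniform bounds is known for intersections of convex sets [3].

**Example 4.3.** Let $C=X=\mathbb R^2$ with the Euclidean norm, $Y=\mathbb R$, $S(y)=y$, and $\psi=i_{\{0\}}$. Every multiplier then has $y^*=\mu$.

(a) Let $f=0$, $c_0=(1,0)$, $c_n=(\cos\frac1n,\sin\frac1n)$ for $n\ge1$, and
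$$g(x)=\sup_{n\ge0}\frac{\langle c_n,x\rangle-1}{n+1}.$$
The convex hull of $\{0,c_0,c_1,\dots\}$ is compact. By the bipolar theorem, each consequence has $x^*=\sum\lambda_nc_n$, a finite sum with $\lambda_n\ge0$ and $\sum\lambda_n\le-\beta$. Then $\mu=\sum(n+1)\lambda_n$ gives a multiplier, so $D+E$ is closed.

For $n\ge1$ and small $\varepsilon>0$, we have $g((1+\varepsilon)c_n)=\varepsilon/(n+1)$. Hence every multiplier for $(c_n,0,-1)$ has $\mu\ge n+1$, and $m(2)=\infty$.

(b) Let $g(x)=x_2$, and let $f$ be the support function of $\{(a,b):b\le-a^2\}$. Then $\Delta_0=\{(0,0)\}$, so the consequences are the triples with $\beta\le0$. Their multipliers are given by $\mu\ge\max\{0,x_2^*+(x_1^*)^2\}$. Thus $2t^2\le m(t)\le2(t+t^2)$.

By Theorem 4.1 and part (a), *closedness implies $(b_3)$ for all scalar data on normed spaces if and only if $Z_0$ is universally complete.*

## 5. From the Farkas lemma to Hahn–Banach theorems for operators

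Lemma 3.3 also applies when the sublinear map is lattice-valued. In this section, $S\in\Gamma(Y,Z)$ has sublinear fibres for quasi-all $q$, and $Q$ is $k(Y)$-Baire. We write $T\le_US$ if $Ty\le S(y)$ on $U$ for every $y\in\operatorname{dom}S$ at which $T$ is defined.

**Theorem 5.1** (Hahn–Banach–Lagrange theorem). *Let $S$ and $Q$ be as above, and let $f\in\Gamma(X,Z)$. Suppose that $C,S_q,g$ satisfy (H) for quasi-all $q$, and that $\Omega=C\cap\operatorname{dom}f\cap g^{-1}(\operatorname{dom}S)$ is nonempty. Let $F_q$ be the set $D+E$ built from $f_q$, $S_q$, and $\psi(\alpha)=\alpha$. The following conditions are equivalent.*

* $(a_4)$ *$F_q$ is closed regarding $\{0\}\times\{0\}\times\mathbb R$ for quasi-all $q$.*
* $(b_4)$ *Whenever $U$ is clopen, $\beta\in Z$, and $f(x)+S(g(x))\ge\beta$ on $U$ for all $x\in\Omega$, there is $T\in L(Y,Z)$ such that $T\le_US$ and $f(x)+Tg(x)\ge\beta$ on $U$ for all $x\in C\cap\operatorname{dom}f\cap\operatorname{dom}g$.*

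*Proof.* For $\psi(\alpha)=\alpha$, the triple $(0,0,\beta)$ is a consequence at $q$ exactly when $f_q+S_q\circ g\ge\beta$ on $\Omega$. Its multipliers are the pairs $(y^*,1)$ with $y^*\le S_q$ and $f_q+y^*\circ g\ge\beta$ on $C$.

Over a comeager set of $q$, these conditions define closed sets $\mathcal V$ of pairs $(q,\beta)$ and $\mathcal M$ of triples $(q,\beta,y^*)$. Apply Theorem 2.1 and Lemma 3.3, with case 2 for the converse. ∎

**Theorem 5.2** (Hahn–Banach theorem). *Let $S$ and $Q$ be as above, and let $M$ be a closed subspace of $Y$. Introduce the conditions:*

* $(a_5)$ *$\partial S_q(0)+M^\perp$ is closed for quasi-all $q$.*
* $(b_5)$ *Whenever $U$ is clopen and $B\in L(M,Z)$ satisfies $B\le_US$, there is $T\in L(Y,Z)$ with $T\le_US$ and $Ty=By$ on $U$ for all $y\in M$.*

*Then $(a_5)\Rightarrow(b_5)$. The converse holds if $S$ is scalar, or if $Y$ is metrizable and $M$ is separable.*

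*Proof.* By Volle's equivalence in [5, Theorem 4.2], $\partial S_q(0)+M^\perp$ is closed exactly when every $\ell\in M^*$ with $\ell\le S_q|_M$ has an extension $y^*\in Y^*$ with $y^*\le S_q$. Apply Lemma 3.3 with $V=M$, $W=Y$, and the sets
$$\mathcal V=\{(q,\ell):\ell\le S_q|_M\},\qquad\mathcal M=\{(q,\ell,y^*):y^*|_M=\ell,\ y^*\le S_q\},$$
which are closed over a comeager set of $q$. ∎

## 6. The equivalence between an operator Farkas lemma and Martin's axiom

We now show that the cardinal condition in Theorem 3.1 cannot be weakened, even for systems of continuous convex inequalities on a Banach space.

**Theorem 6.1.** *For $Z=C_\infty(Q)$ and an infinite cardinal $\kappa$, the following conditions are equivalent.*

(i) *$Q$ is $\kappa$-Baire.*

(ii) *$(a_1)\Rightarrow(b_1)$ for all $X,Y,C,S,g,f,\psi$ of the kind considered in Theorem 3.1 with $k(Y)\le\kappa$.*

(iii) *The same implication holds whenever $C=X$ is a Banach space, $Y=\mathbb R^\Lambda$ with $|\Lambda|\le\kappa$, $S=i_{-\mathbb R_+^\Lambda}$, $f=0$, $\psi=i_{\{0\}}$, and $g:X\to Y$ has continuous convex coordinates.*

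*Proof.* Theorem 3.1 gives (i)⇒(ii). The dual of $\mathbb R^\Lambda$ is a union of at most $\kappa$ finite-dimensional spaces, so (ii)⇒(iii). We assume that (i) fails and construct a counterexample to (iii).

*Step 1: a covering of a compact convex set.* Let a nonempty clopen set $U$ be covered by nowhere dense sets $N_i$, $i<\kappa$. For each $i$, choose disjoint nonempty clopen sets $U_j\subset U\setminus N_i$, $j\in J_i$, with dense union in $U$. Let $J$ be the disjoint union of the sets $J_i$, and define
$$a:U\to\ell_\infty(J)=\ell_1(J)^*,\qquad a(q)=(1_{U_j}(q))_{j\in J}.$$
This map is bounded and coordinatewise continuous, hence weak\* continuous. Let $K$ be the weak\* closed convex hull of $a(U)$. It is compact, and every $b\in K$ satisfies $b_j\ge0$ and $\sum_{j\in J_i}b_j\le1$.

For $i<\kappa$ and $n\ge1$, consider the compact convex set
$$K_{(i,n)}=\{b\in K:b_j\le1-1/n\text{ for all }j\in J_i\}.$$
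Let $\Lambda$ consist of the pairs $(i,n)$ for which it is nonempty. We claim that
$$K=\bigcup_{\lambda\in\Lambda}K_\lambda.\tag{6.1}$$

Suppose that $b\in K$ lies in none of these sets. For each $i$ we have $\sup_{j\in J_i}b_j=1$, so one coordinate in $J_i$ equals $1$ and the others vanish. Thus $b$ is extreme in $[0,1]^J$, and hence in $K$. Since $a(U)$ is compact, Milman's theorem gives $b=a(q)$ for some $q\in U$. Then $q\in\bigcup_{j\in J_i}U_j$ for every $i$. So $q$ belongs to no $N_i$, which is impossible. This proves (6.1).

*Step 2: a system satisfying $(a_1)$.* On $X=\ell_1(J)\times\mathbb R$, define
$$g_\lambda(x,t)=\max_{b\in K_\lambda}\langle b,x\rangle-t\qquad(\lambda\in\Lambda),$$
and take the remaining data as in (iii). Hypothesis (H) holds. By (6.1), the feasible set is the cone
$$\{(x,t):\langle b,x\rangle\le t\text{ for all }b\in K\}.$$
Its polar is $\mathbb R_+(K\times\{-1\})$, since the latter cone has a compact base and is therefore closed.

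A consequence $(x^*,\gamma,\beta)$ thus has $\beta\le0$ and $x^*=r(b,-1)$, with $r\ge0$ and $b\in K_\lambda$ for some $\lambda$. The functional $y\mapsto ry_\lambda$, together with $\mu=0$, is a multiplier. By Theorem 2.1, $D+E$ is closed.

*Step 3: failure of $(b_1)$.* By (P4), there is $A\in L(X,Z)$ with $A_q=(a(q),-1)$ for $q\in U$. It satisfies (3.1) with $\gamma=\beta=0$. Suppose that $T$ and $\mu$ satisfy (3.2).

On a comeager subset $G$ of $U$, the functional $T_q$ is a finitely supported family $(r_\lambda(q))_{\lambda\in\Lambda}$, and each $r_\lambda$ is continuous. By (3.2), $r_\lambda(q)\ge0$ and
$$\sum_\lambda r_\lambda(q)g_\lambda(x,t)\ge\langle a(q),x\rangle-t\qquad((x,t)\in X).$$
Varying $t$ gives $\sum_\lambda r_\lambda(q)=1$. Separation then gives $a(q)\in\sum_\lambda r_\lambda(q)K_\lambda$. Since $a(q)$ is extreme in $K$,
$$r_\lambda(q)>0\ \Longrightarrow\ a(q)\in K_\lambda\qquad(q\in G).\tag{6.2}$$

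Choose $\lambda=(i,n)$ such that the relatively open set $\{q\in G:r_\lambda(q)>0\}$ is nonempty. Both $G$ and the open set $\bigcup_{j\in J_i}U_j$ are dense in $U$. Hence $r_\lambda(q)>0$ for some $q\in G\cap U_j$ with $j\in J_i$. At this point $a(q)_j=1$, so $a(q)\notin K_\lambda$, contrary to (6.2). ∎

Recall that $Q$ is *ccc* if every disjoint family of nonempty open subsets of $Q$ is countable.

**Corollary 6.2.** (i) *The implication $(a_1)\Rightarrow(b_1)$ holds for all data on all locally convex spaces if and only if the isolated points are dense in $Q$, that is, if and only if $Z$ is isomorphic to some $\mathbb R^I$.*

(ii) *In ZFC, Martin's axiom is equivalent to the statement that $(a_1)\Rightarrow(b_1)$ whenever $Q$ is ccc and $k(Y)<2^{\aleph_0}$.*

*Proof.* (i) If the isolated points are dense, then $Q$ is $\kappa$-Baire for every $\kappa$. Otherwise some nonempty open set is a union of nowhere dense singletons. Apply Theorem 6.1.

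(ii) Martin's axiom holds if and only if no nonempty ccc compact Hausdorff space is a union of fewer than $2^{\aleph_0}$ nowhere dense sets [14, Theorem II.3.4]. It suffices to test extremally disconnected spaces. Indeed, the Gleason cover [11] of a ccc compact space is ccc, and preimages of nowhere dense sets in it are nowhere dense. Clopen subsets of a ccc space are also ccc.

Thus Martin's axiom says precisely that every ccc $Q$ is $\kappa$-Baire for all infinite $\kappa<2^{\aleph_0}$. Theorem 6.1 completes the proof. ∎
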